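# A short convergence proof for gradient projection algorithms on convex cones and convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bessi and Soumare minimize a function on a closed convex cone by alternating an optimal rescaling with an exact line search along the projection of the negative gradient. Their main theorem states that the iterates converge to the solution when the function is strongly convex with Lipschitz gradient. We derive this theorem from one chain of three inequalities, which uses the projection only through its definition as a nearest point. The proof needs no optimality system, duality, subsequence of iterates or recurrence on the errors. For a merely convex function with Lipschitz gradient, it gives convergence of the values to the infimum, provided that the one-dimensional minima are attained. The same comparison proves their second convergence result, on closed convex sets.

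Keywords: optimization on convex cones, gradient projection, conic descent, exact line search, hard-margin SVM

2020 MSC: 90C25, 90C52

## 1 Introduction

We consider the problem

$$\min_{\alpha\in\Omega}J(\alpha),\tag{1.1}$$

and write $J_*=\inf_\Omega J$. Throughout, $\Omega\subset\mathbb R^n$ is nonempty, closed and convex, $J:\mathbb R^n\to\mathbb R$ is of class $C^1$, and $\nabla J$ is $L$-Lipschitz with $L>0$. The inner product is $(\cdot,\cdot)$, and $P_C(a)$ is the point of a closed convex set $C$ nearest to $a$. The function $J$ is $\mu$-convex if

$$J(x)\ge J(\beta)+(\nabla J(\beta),x-\beta)+\frac\mu2\|x-\beta\|^2,\qquad\forall\,x,\beta\in\mathbb R^n.\tag{1.2}$$

This is convexity for $\mu=0$ and strong convexity for $\mu>0$. A point $\bar\alpha\in\Omega$ is stationary if $(\nabla J(\bar\alpha),x-\bar\alpha)\ge0$ for all $x\in\Omega$.

The classical gradient projection method [8, 1] takes a gradient step and projects the result on $\Omega$. When $\Omega$ is a cone, Bessi and Soumare [2] instead rescale the iterate optimally and then search along the projection of the negative gradient. Their main theorem [2, Proposition 3.8] says that this method converges to the solution of (1.1) when $J$ is strongly convex. Their second convergence result [2, Proposition 4.2] concerns a feasible direction method on a general $\Omega$.

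The closest earlier work is the conic descent method of Duchi, Hinder, Naber and Ye [5], revisited by Li and Giannakis [9]. In the Euclidean norm it performs the same two searches, and it has an $O(1/k)$ error bound. A related method on cones is studied in [10]. For unconstrained problems, optimal rescaling was analysed by Gao and Petrova [7] and by Dereventsov and Temlyakov [4].

Our contribution is a shorter proof, and its ingredients are known. The orthogonality between a rescaled point and its gradient is used in [2, 4, 5, 7, 9]. Comparing the minimizer of a quadratic upper model with a trial point is standard for gradient methods; see Nesterov [11]. The point here is that, on a cone, the trial vector can be a small multiple of any feasible point. This choice makes the geometry of conic projections unnecessary.

Section 2 contains the only lemma. Section 3 proves the main theorem, compares the proof with earlier ones, and applies it to support vector machines (SVM). Section 4 treats general convex sets. The algorithms keep the numbers they have in [2].

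## 2 A review of the descent inequality

**Lemma 2.1.** Let $C\subset\mathbb R^n$ be nonempty, closed and convex. Let $\beta\in\mathbb R^n$, $g=\nabla J(\beta)$, $d=P_C(-g)$ and $M\ge L$. Then, for all $v\in C$,

$$M\big(J(\beta+d/M)-J(\beta)\big)\ \le\ (g,d)+\tfrac12\|d\|^2\ \le\ (g,v)+\tfrac12\|v\|^2.\tag{2.1}$$

**Proof.** For the first inequality, take $h=d/M$ in

$$J(\beta+h)-J(\beta)-(g,h)=\int_0^1(\nabla J(\beta+\tau h)-g,h)\,d\tau\le\frac M2\|h\|^2.$$

The second is $\|d+g\|^2\le\|v+g\|^2$, expanded. □

## 3 Minimization on a convex cone

In this section $\Omega$ is a nonempty closed convex cone. It therefore contains $0$ and all nonnegative combinations of its elements.

### 3.1 The algorithm and its convergence

**Algorithm (1)**

- Start from any $\alpha^0\in\Omega$.
- For $k\ge0$:
  - take $t_k\in\arg\min_{t\ge0}J(t\alpha^k)$ and set $\beta^k=t_k\alpha^k$;
  - set $g^k=\nabla J(\beta^k)$ and $d^k=P_\Omega(-g^k)$;
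  - take $r_k\in\arg\min_{r\in\mathbb R}J(\beta^k+rd^k)$ and set $\alpha^{k+1}=\beta^k+r_kd^k$.

Ties are broken arbitrarily, and the condition $J(\alpha^0)<J(0)$ of [2] is not required. Part ii) below is the main theorem of [2].

**Proposition 3.1.** Let $J$ be convex and $C^1$, with $L$-Lipschitz gradient.

i) If the minima defining $t_k$ and $r_k$ are attained, then $\alpha^k\in\Omega$ for all $k$ and $J(\alpha^k)\to J_*$.

ii) If $J$ is $\mu$-convex with $\mu>0$, then these minima are attained, and $(\alpha^k)$ converges to the unique solution $\bar\alpha$ of (1.1).

**Proof.** i) *Feasibility.* Suppose $\alpha^k\in\Omega$, so that $\beta^k\in\Omega$. If $d^k\ne0$, then (2.1) with $v=0$ gives $(g^k,d^k)<0$, while convexity gives $r_k(g^k,d^k)\le J(\alpha^{k+1})-J(\beta^k)\le0$. Thus $d^k=0$ or $r_k\ge0$, and $\alpha^{k+1}\in\Omega$.

*Comparison.* The function $t\mapsto J(t\beta^k)$ is minimal on $(0,\infty)$ at $t=1$, so $(g^k,\beta^k)=0$. Fix $x\in\Omega$ and $s>0$. Then

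$$\begin{aligned}
L\big(J(\alpha^{k+1})-J(\beta^k)\big)&\le(g^k,d^k)+\tfrac12\|d^k\|^2\\
&\le s\,(g^k,x)+\tfrac{s^2}2\|x\|^2\\
&\le s\big(J(x)-J(\beta^k)\big)+\tfrac{s^2}2\|x\|^2.
\end{aligned}\tag{3.1}$$

The first two inequalities follow from $J(\alpha^{k+1})\le J(\beta^k+d^k/L)$ and (2.1) with $M=L$ and $v=sx\in\Omega$. The third is convexity, since $(g^k,x)=(g^k,x-\beta^k)$.

*Limit.* As $J(\alpha^{k+1})\le J(\beta^k)\le J(\alpha^k)$, the two sequences of values have a common limit $m\ge J_*$. If $m=-\infty$, we are done. Otherwise, letting $k\to\infty$ in (3.1) and dividing by $s$ gives

$$m\le J(x)+\tfrac s2\|x\|^2.$$

Since $s>0$ and $x\in\Omega$ are arbitrary, $m=J_*$.

ii) By (1.2), the continuous function $J$ is coercive and strictly convex. It thus has a unique minimizer on every nonempty closed convex set, in particular on $\Omega$ and on the sets searched by the algorithm. Write (1.2) at $\beta=\frac12(\alpha^k+\bar\alpha)\in\Omega$, for $x=\alpha^k$ and for $x=\bar\alpha$, and add. By i),

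$$\frac\mu4\|\alpha^k-\bar\alpha\|^2\le J(\alpha^k)+J(\bar\alpha)-2J(\beta)\le J(\alpha^k)-J_*\longrightarrow0.\qquad\square$$

**Remark 3.2.** The convergence argument uses only two properties of the update: $\alpha^{k+1}\in\Omega$ and $J(\alpha^{k+1})\le J(\beta^k+d^k/L)$. Indeed, the second implies $J(\alpha^{k+1})\le J(\beta^k)$, by (2.1) with $v=0$. The proposition therefore also holds for the fixed step $r_k=1/L$, and whenever $\alpha^{k+1}$ is replaced by a feasible point of no greater cost. This covers Algorithm (2) of [2].

**Remark 3.3.** The known rate of conic descent [5, 9] also follows from (3.1). In the setting of i), suppose that a solution $\bar\alpha$ exists, and put $\varepsilon_k=J(\alpha^k)-J_*$. Taking $x=\bar\alpha$ and $s=2L/(k+2)$ gives a recurrence of Frank–Wolfe type [6]:

$$\varepsilon_{k+1}\le\frac k{k+2}\,\varepsilon_k+\frac{2L\|\bar\alpha\|^2}{(k+2)^2},\qquad k\ge0.$$

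Since $(k+1)(k+3)\le(k+2)^2$, induction yields $\varepsilon_k\le2L\|\bar\alpha\|^2/(k+2)$ for $k\ge1$.

### 3.2 Comparison with earlier proofs

The proof in [2] first characterizes the solution by two conic optimality conditions (Proposition 3.1 there) and establishes identities for $P_\Omega$ (Lemma 3.2). It then extracts a convergent subsequence. One optimality condition is checked by a limiting argument for exact line searches (Proposition 2.2) and the continuity of $P_\Omega$. The other is checked by separating the cases $t_k\to1$ and $\alpha^k\to0$. None of these steps occurs above.

The shortest earlier route known to us is through the rate analysis of rescaled methods [5, 7, 9], which is formulated for a steepest direction of unit length. Arranged as in [7, Theorem 3.1] and transferred to Algorithm (1), it has four steps.

a) From the variational characterization of $P_\Omega$, derive the cone relations $(g^k,d^k)=-\|d^k\|^2$ and $(g^k+d^k,x)\ge0$ for $x\in\Omega$. They identify a nonzero $d^k$ as a steepest direction in $\Omega$.

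b) Bound the decrease of $J$ from below by $\|d^k\|^2/(2L)$.

c) Use $(g^k,\beta^k)=0$ to bound $J(\beta^k)-J_*$ from above by $\|d^k\|\,\|\bar\alpha\|$.

d) Eliminate $\|d^k\|$ and solve the resulting recurrence on the errors.

In our proof, step a) disappears, since we only use that $d^k$ is at least as close to $-g^k$ as $sx$ is. Steps b) and c) become the single chain (3.1), in which $\|d^k\|$ is never estimated and no solution is assumed to exist. Step d) is replaced by the limit of a monotone sequence. This shortcut relies on the Euclidean projection, whereas the methods of [5, 7, 9] allow other norms.

### 3.3 Application to the hard-margin SVM dual

Given feature vectors $z_1,\dots,z_n\in\mathbb R^p$ and labels $y_i=\pm1$, put $w(\alpha)=\sum_i\alpha_iy_iz_i$. The dual problem is (1.1) with

$$J(\alpha)=\tfrac12\|w(\alpha)\|^2-\sum_i\alpha_i,\qquad\Omega=\{\alpha\in\mathbb R^n_+:(y,\alpha)=0\}.$$

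This convex quadratic is not strongly convex when $n>p$, as in the linear kernel experiments of [2]. Part i) of Proposition 3.1 still applies if the data are strictly separable.

Indeed, in that case let $(\bar w,\bar b)$ minimize $\frac12\|w\|^2$ subject to $y_i((w,z_i)+b)\ge1$ for all $i$. For $\alpha\in\Omega$, multiplying these constraints by $\alpha_i$ and summing gives $\sum_i\alpha_i\le(\bar w,w(\alpha))$. Hence $w(\alpha)\ne0$ on $\Omega\setminus\{0\}$. So $J$ has a positive quadratic coefficient along every nonzero direction of $\Omega$, and both searches attain their minima at every step. The standard duality identity $J_*=-\frac12\|\bar w\|^2$ [3] now gives

$$\tfrac12\|w(\alpha^k)-\bar w\|^2\le J(\alpha^k)+\tfrac12\|\bar w\|^2=J(\alpha^k)-J_*\longrightarrow0.$$

## 4 Minimization on a convex set

Now $\Omega$ is any nonempty closed convex set, and $J$ need not be convex.

**Algorithm (4)**

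- Start from any $\alpha^0\in\Omega$.
- For $k\ge0$:
  - set $g^k=\nabla J(\alpha^k)$ and $d^k=P_\Omega(\alpha^k-g^k)-\alpha^k$;
  - take $r_k\in\arg\min_{r\in[0,1]}J(\alpha^k+rd^k)$ and set $\alpha^{k+1}=\alpha^k+r_kd^k$.

The next statement contains [2, Proposition 4.2]. Stationarity of cluster points is classical for this method [1, Section 2.3]. We include it because the same comparison proves it.

**Proposition 4.1.** Let $J$ be $C^1$, with $L$-Lipschitz gradient.

i) If $d^k\ne0$, then $r_k=1$ when $L<1$, and $r_k\ge1/L$ when $L\ge1$.

ii) Every cluster point $\bar\alpha$ of $(\alpha^k)$ is stationary for (1.1).

**Proof.** The iterates lie in $\Omega$ by convexity. We have $d^k=P_C(-g^k)$ for the translate $C=\Omega-\alpha^k$, which contains $0$. We apply (2.1) with $M=\max(1,L)$.

i) Take $v=\tau d^k$ with $0\le\tau<1$. Dividing by $1-\tau$ gives $(g^k,d^k)\le-\frac{1+\tau}2\|d^k\|^2$, and so $(g^k,d^k)\le-\|d^k\|^2$. Therefore

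$$\frac{d}{dr}J(\alpha^k+rd^k)\le(Lr-1)\|d^k\|^2<0,\qquad0\le r<1/M,$$

which forces $r_k\ge1/M$.

ii) Fix $x\in\Omega$ and $0<s\le1$, and take $v=s(x-\alpha^k)\in C$. Since the step $1/M$ is admissible,

$$M\big(J(\alpha^{k+1})-J(\alpha^k)\big)\le s\,(g^k,x-\alpha^k)+\tfrac{s^2}2\|x-\alpha^k\|^2.$$

The nonincreasing sequence $(J(\alpha^k))$ converges to $J(\bar\alpha)$, so the left side tends to $0$. Pass to the limit along a subsequence converging to $\bar\alpha\in\Omega$, divide by $s$, and let $s\to0$. This gives $(\nabla J(\bar\alpha),x-\bar\alpha)\ge0$. □

## Conclusion

For a cost function with Lipschitz gradient, the two main convergence results of [2] follow from comparing the projected direction with a short trial vector. On a cone this vector is $sx$, and the comparison gives convergence to the solution when the cost is strongly convex. On a general closed convex set it is $s(x-\alpha^k)$, and the comparison gives stationarity of cluster points.
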